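# POLYNOMIAL ESTIMATORS IN CHANGE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

Independent observations $X_1,\dots,X_n$ lie on a circle and have variances 1. Their means are $\frac12\Delta$ on an unknown half of the circle and $-\frac12\Delta$ on the other half, with $\Delta$ known. Hartigan showed that the best linear estimator of the means has maximum expected sum of squared errors about $\frac12\Delta\sqrt n$. We find the corresponding risk for polynomial estimators of every degree. For normal errors, bounded $\Delta$ and odd $D$, the minimax risk at degrees $D$ and $D+1$ is $R+O(R^{7/8})$, where $R=(n\Delta^2/4)^{1/2^D}$, uniformly in $n$ and $D$. For fixed $\Delta$, the best cubic estimator therefore has risk of order $n^{1/8}$, and bounded risk is attainable if and only if $D\ge\log_2\log n-O(1)$. The upper bound does not need normality. For identically distributed errors satisfying a chi-square condition, a lower bound with the same power of $n$ holds for all sums of functions of $D$ observations.

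**1. Introduction.** We observe $X_i=\theta_i+\epsilon_i$ at $n=2m$ points, with indices taken modulo $n$. The errors are independent, with means 0 and variances 1. For a given $\Delta>0$, the parameter is one of the $n$ vectors $\theta^J$,
$$
\theta_i^J=\begin{cases}+\frac12\Delta,& J<i\le J+m,\\ -\frac12\Delta,& J+m<i\le J+n.\end{cases}
$$
Write $E_J$ for expectation under $\theta^J$. The risk of an estimator $\hat\theta$ is $E_J\sum_i(\hat\theta_i-\theta_i^J)^2$. Theorem 1 of Hartigan (1994) states that every linear estimator has maximum risk at least
$$
\frac{\frac12 n}{(n/\Delta^2+1)^{1/2}}-1. \tag{1}
$$
Later work has established the weakness of linear estimators on other parameter sets: see Donoho and Johnstone (1998) for functions of bounded variation, Sadhanala, Wang and Tibshirani (2016) for grids, and Hayakawa and Suzuki (2020) for functions with a bounded number of jumps.

Here we keep Hartigan's parameter set and enlarge the class of estimators. A linear smoother must compromise between a short window, which is needed near a jump, and a long window, which is better elsewhere. A polynomial can multiply the short average by a factor that is near 1 close to a jump and near 0 elsewhere. That factor is itself noisy, but its noise can be damped by a second factor on a longer scale, and so on. We will show that each factor takes a square root of the risk, and that for normal errors no polynomial does asymptotically better.

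Let $M_D$ be the minimax risk among estimators whose coordinates are polynomials in $X$ of degree at most $D$, and put
$$
N=\tfrac14 n\Delta^2,\qquad R=N^{1/2^D}.
$$
Our main result is that, for normal errors, $\Delta\le\Delta_0$ and odd $D$,
$$
R-CR^{7/8}\le M_{D+1}=M_D\le R+CR^{3/4}, \tag{2}
$$
where $C$ depends only on $\Delta_0$. At $D=1$, $R=\frac12\Delta\sqrt n$ is the leading term of (1). The next values are $N^{1/8}$ and $N^{1/32}$. The degree may grow with $n$.

We give three bounds. The first is an explicit lower bound that allows nonnormal errors and arbitrary interactions among $D$ observations. The second is the lower bound in (2), which has the exact constant. The third is the upper bound in (2), obtained by a construction that uses the known levels $\pm\frac12\Delta$.

The closest work on polynomial estimators concerns computational barriers. Schramm and Wein (2022) bound their Bayes risk in additive normal models, Sohn and Wein (2025) obtain sharp thresholds in planted models, and Montanari and Wein (2022) find the limiting error of constant degree estimators of a rank one matrix. Like Schramm and Wein, we reduce to one coordinate and use Hermite expansions. Their bound averages over the signal and is designed for problems in which little can be recovered. We need the size of an error that is a vanishing fraction of the signal, so we follow the Hermite coefficients as the change point moves. For another class of nonlinear smoothers, the running medians, behaviour at jumps is analysed by Arias-Castro and Donoho (2009). I know of no earlier determination of the order of $M_D$ for any fixed $D\ge3$.

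**2. Interactions of bounded order.** For a real function $f$ of $X$, define
$$
\rho(f)=\sum_{J=1}^n E_J(f-\theta_0^J)^2 .
$$
Suppose the errors are identically distributed. The risk of $\hat\theta$, averaged over $J$, is the average of $\rho$ over suitable rotations of the coordinates $\hat\theta_i$. Conversely, the estimator whose coordinates are the $n$ rotations of $f$ has risk $\rho(f)$ at every $J$. Thus the minimax risk is $\inf\rho(f)$ whenever the coordinates range over a rotation invariant class of functions.

A function has *order* $D$ if it is a finite sum of terms, each depending on at most $D$ arguments and square integrable under each distribution considered. This is the coordinate degree of Hopkins (2018) and Kunisky (2024).

Let $P$ and $Q$ be the distributions of $(\epsilon_1+\frac12\Delta,\epsilon_2-\frac12\Delta)$ and $(\epsilon_1-\frac12\Delta,\epsilon_2+\frac12\Delta)$. Let $\kappa=\int(dP/dQ-1)^2\,dQ$, with $\kappa=\infty$ unless $P\ll Q$. For normal errors, $\kappa=\exp(2\Delta^2)-1$.

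THEOREM 1. *Suppose the errors are independent and identically distributed, with $\kappa<\infty$. If each coordinate of $\hat\theta$ has order $D\ge1$, its maximum risk is at least*
$$
\frac{2\Delta^2}{\kappa(4+\kappa)}\Big[(1+m\kappa)^{1/2^D}-1\Big].
$$

PROOF. Consider independent $Z_1,\dots,Z_L$. For $0\le x\le L$, let $E^x$ denote expectation when $Z_j\sim Q$ for $j\le x$ and $Z_j\sim P$ for $j>x$. Let $f$ have order $k$ in the $Z_j$, and put $u=(1+L\kappa)^{1/2^k}$. We claim that
$$
\sum_{x=1}^L E^xf^2\ge\frac{u-1}{\kappa}\,(E^1f)^2\qquad(k\ge0), \tag{3}
$$
$$
\sum_{x=1}^L E^xf^2\ge\frac{u^2-1}{\kappa(u+1+\kappa)}\,(E^0f)^2\qquad(k\ge1). \tag{4}
$$
Inequality (3) is immediate if $k=0$ or $L=1$. We proceed by induction on $L$.

Assume (3) for $L$ and all $k$. Integrate out the first argument in two ways:
$$
\bar f=\int f\,dQ(z_1),\qquad h=\int f\,d(P-Q)(z_1).
$$
Then $\bar f$ has order $k$. The function $h$ has order $k-1$, since terms not involving $z_1$ cancel. The Cauchy–Schwarz inequality, used as in Chapman and Robbins (1951), gives $\int f^2dQ(z_1)\ge\bar f^2+h^2/\kappa$. Applying (3) to $\bar f$ and $h$,
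$$
\sum_{x=1}^LE^xf^2\ge\frac{u-1}{\kappa}(E^1\bar f)^2+\frac{u^2-1}{\kappa^2}(E^1h)^2 .
$$
Since $E^0f=E^1\bar f+E^1h$, another use of Cauchy–Schwarz gives (4) for $L$.

Now let $f$ have $L+1$ arguments and order $k\ge1$. We have $E^1f^2\ge(E^1f)^2$, and $E^xf^2\ge E^x\bar f^2$ for $x\ge2$. Apply (4) to $\bar f(Z_2,\dots,Z_{L+1})$, to obtain
$$
\kappa\sum_{x=1}^{L+1}E^xf^2\ge\Big[\kappa+\frac{u^2-1}{u+1+\kappa}\Big](E^1f)^2 .
$$
The bracket equals $u-1+\kappa(2+\kappa)/(u+1+\kappa)$, which is at least $u+\kappa/u-1$. Also $(u+\kappa/u)^{2^k}\ge u^{2^k}+\kappa=1+(L+1)\kappa$. This proves (3) for $L+1$.

Finally take $L=m$ and $k=D$, and write
$$
\rho(f)=\sum_{J=0}^{m-1}E_J(f+\tfrac12\Delta)^2+\sum_{J=-m}^{-1}E_J(f-\tfrac12\Delta)^2 .
$$
Use (3) on the first sum, with $Z_j=(X_{j-1},X_{j-1+m})$ and $x=J+1$. Use (4) on the second, with $Z_j=(X_{m+1-j},X_{1-j})$ and $x=-J$. Then
$$
\rho(f)\ge\frac{u-1}{\kappa}(E_0f+\tfrac12\Delta)^2+\frac{u^2-1}{\kappa(u+1+\kappa)}(E_0f-\tfrac12\Delta)^2
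\ge\frac{\Delta^2(u^2-1)}{\kappa(2u+2+\kappa)} .
$$
The theorem follows because $(u+1)/(2u+2+\kappa)\ge2/(4+\kappa)$. □

The repeated square root arises because the effect of moving the change point one step is the expectation of a function of lower order. Some overlap between $P$ and $Q$ is necessary: if $|\epsilon_i|<\frac12\Delta$, the sign of $X_i$ determines $\theta_i$.

**3. The exact constant for normal errors.** From now on $\Delta\le\Delta_0$. The letter $C$ denotes constants depending only on $\Delta_0$, and "large" means beyond such a constant. Put
$$
\lambda=\Delta^2,\qquad\delta=\sqrt2\,\Delta,\qquad I=\{j\in\mathbb Z:-\tfrac12m<j\le\tfrac12m\}.
$$
Fold the circle by setting $Y_j=(X_j-X_{j+m})/\sqrt2$ for $j\in I$. For $J\in I$, the mean $\mu^J$ of $Y$ has coordinates $-\frac12\delta$ for $j\le J$ and $+\frac12\delta$ for $j>J$. Also $\theta^J_0=\frac12\Delta s(J)$, where $s(J)=1$ for $J<0$ and $s(J)=-1$ for $J\ge0$. For a scalar or vector $W$ depending on $Y$ and $J$, define
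$$
\|W\|^2=\frac\lambda2\sum_{J\in I}E_J|W|^2,\qquad\text{so that }\|1\|^2=N .
$$

Let the errors be normal. The sums $X_j+X_{j+m}$ are independent of $Y$, and their distribution does not depend on $J$. Averaging $f$ over them increases neither its degree nor $\rho(f)$. Since $\theta^{J+m}=-\theta^J$, the function $-f(-Y)$ has the same $\rho$ as $f(Y)$, so by convexity we may replace $f$ by its odd part. For odd $f=\frac12\Delta F$, the positions $J$ and $J+m$ contribute equally, and $\rho(f)=\|F-s\|^2$. Hence
$$
M_D=\inf\big\{\|F-s\|^2:\ F\text{ an odd polynomial in }Y\text{ of degree at most }D\big\}. \tag{5}
$$
In particular, $M_{D+1}=M_D$ for odd $D$.

THEOREM 2. *Suppose the errors are independent unit normal and $\Delta\le\Delta_0$. For all even $n$ and all $D\ge1$,*
$$
M_D\ge R-CR^{7/8}.
$$

PROOF. We may assume $R$ large. Put $R_r=R^{2^r}$, so that $R_0=R$ and $R_D=N$. Let $F$ have degree at most $D$, and write $\rho=\|F-s\|^2$.

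Let $g(\mu)$ be the expectation of $F$ when $Y$ has mean $\mu$. For each multi-index $\alpha$ put $a_\alpha(J)=\partial^\alpha g(\mu^J)/\sqrt{\alpha!}$. These are the coefficients of $F$ in the orthonormal Hermite polynomials of $Y-\mu^J$, so $\operatorname{var}_JF=\sum_{\alpha\ne0}a_\alpha(J)^2$. Thus
$$
\rho=\sum_{r=0}^D\rho_r,\qquad \rho_0=\|a_0-s\|^2,\qquad\rho_r=\sum_{|\alpha|=r}\|a_\alpha\|^2\quad(r\ge1).
$$

*Rough bounds on the coefficients.* For a function $a$ on $I$, let $\nabla a(J)=[a(J-1)-a(J)]/\delta$ wherever defined, and let $\mathcal E(a)=\sum_J|\nabla a(J)|^2$. Then
$$
|a(J)-a(J')|^2\le2\lambda|J-J'|\,\mathcal E(a). \tag{6}
$$
Averaging over $J'$ in an interval of $\lceil2H/\lambda\rceil$ points containing $J$ gives
$$
\max_J|a(J)|^2\le2\|a\|^2/H+8H\mathcal E(a),\qquad0<H\le N. \tag{7}
$$
Define
$$
\sigma_r=\sum_{|\alpha|=r}\max_Ja_\alpha(J)^2,\qquad \eta_r=\sum_{|\alpha|=r}\mathcal E(a_\alpha).
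$$
With $e_J$ the $J$th unit vector, $\mu^{J-1}=\mu^J+\delta e_J$. Taylor's formula gives
$$
\nabla a_\alpha(J)=\sum_{p\ge1}\frac{\delta^{p-1}}{\sqrt{p!}}\binom{\alpha_J+p}{p}^{1/2}a_{\alpha+pe_J}(J). \tag{8}
$$
Regard the $p$th term as an array indexed by $(\alpha,J)$, with $|\alpha|=r$. Each multi-index $\alpha+pe_J$ arises from at most $r+1$ pairs. The sum of squares of the array is therefore at most $\delta^{2p-2}2^{r+p}(r+1)\sigma_{r+p}/p!$. By the triangle inequality,
$$
\eta_r\le C_14^r\max_{p\ge1}\sigma_{r+p}, \tag{9}
$$
with $C_1$ depending only on $\Delta_0$. In the same way, the part of (8) with $p\ge2$ has sum of squares at most $C_14^r\max_{p\ge2}\sigma_{r+p}$.

Let $c=2+32C_1$. We show by downward induction that $\sigma_r\le c^24^r\rho/R_r$ for $r\ge1$. For $r>D$, $\sigma_r=0$. For $r=D$ the coefficients do not depend on $J$, so $\sigma_D=\rho_D/N$. For $r<D$, the induction hypothesis and (9) give $\eta_r\le4C_1c^216^r\rho/R_r^2$, because $4^r/R_r$ is decreasing. Summing (7) over $|\alpha|=r$, with $H=R_r/(4^rc)$, completes the step. We have shown
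$$
\sigma_r\le C4^r\rho/R_r\quad(r\ge1),\qquad\eta_r\le C16^r\rho/R_r^2\quad(r\ge0). \tag{10}
$$

*A chain of coefficients.* To avoid losing constants, we keep only coefficients having one index on each of several scales. For $0\le r<D$, let $w_r=\lfloor R_r^{3/2}/\lambda\rfloor$. As $R$ is large, $w_0\ge2$, $w_r\ge2w_{r-1}$ and $w_{D-1}<\frac12m$. Define sets of integers
$$
B_0=(-w_0,w_0],\qquad B_r=(-w_r,w_r]\setminus(-w_{r-1},w_{r-1}].
$$
Let $G_0=a_0$. For $1\le r\le D$, let $G_r$ be the vector of all $a_\alpha$ with $\alpha=e_{j_0}+\dots+e_{j_{r-1}}$, $j_i\in B_i$, and put $u_r=|G_r(0)|^2$. Then $u_r\le\sigma_r$ and $\|G_r\|^2\le\rho_r$.

If $\alpha$ indexes $G_r$ and $J\in B_r$, then $\alpha_J=0$, and the first term of (8) is $a_{\alpha+e_J}(J)$. The multi-indices $\alpha+e_J$ run exactly once through those of $G_{r+1}$. Replace the argument $J$ by 0, using (6), and bound the terms with $p\ge2$ as above. By (10),
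$$
\Big(\sum_{J\in B_r}|\nabla G_r(J)|^2\Big)^{1/2}
\le\sqrt{u_{r+1}}+\sqrt{2\lambda w_r\eta_{r+1}}+\frac{C4^r\sqrt\rho}{R_r^{2}}
\le\sqrt{u_{r+1}}+\frac{C4^r\sqrt\rho}{R_r^{5/4}} .
$$
Squaring, and using $u_{r+1}\le C4^r\rho/R_r^2$ in the cross term,
$$
R_r^2\sum_{J\in B_r}|\nabla G_r(J)|^2\le R_{r+1}u_{r+1}+C16^r\rho R_r^{-1/4},\qquad0\le r<D. \tag{11}
$$

For any vector function $G$ and any $H>0$,
$$
\tfrac12H\,\big|\,|G(J-1)|^2-|G(J)|^2\big|\le H^2|\nabla G(J)|^2+\tfrac14\lambda\big(|G(J-1)|^2+|G(J)|^2\big).
$$
Take $H=R_r$ and integers $-\frac12w_r\le x<y\le\frac12w_r$. There are points $x'\in[-w_r,-\frac12w_r]$ and $y'\in[\frac12w_r,w_r]$ at which $|G|^2\le C\|G\|^2R_r^{-3/2}$. Summing over $x'<J\le x$ and $y<J\le y'$ gives
$$
\tfrac12R_r\big(|G(x)|^2+|G(y)|^2\big)\le(1+CR_r^{-1/2})\|G\|^2+R_r^2\sum_{J\in(-w_r,x]\cup(y,w_r]}|\nabla G(J)|^2. \tag{12}
$$

For $1\le r<D$, apply (12) to $G_r$, with $y=-x=w_{r-1}$. By (6) and (10),
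$$
|G_r(\pm w_{r-1})|^2\ge u_r-2\sqrt{2\lambda w_{r-1}\eta_r\sigma_r}\ge u_r-C8^r\rho R_r^{-9/8}.
$$
Together with (11), this yields
$$
R_ru_r\le\rho_r+R_{r+1}u_{r+1}+C16^r\rho R_r^{-1/8}. \tag{13}
$$

For $r=0$, apply (12) to $G=a_0-s$, with $x=-1$ and $y=0$. On the range of summation $\nabla G=\nabla G_0$. Since $|a_0(-1)-a_0(0)|\le\delta\sqrt{\eta_0}\le C\sqrt\rho/R$,
$$
\tfrac12\big(G(-1)^2+G(0)^2\big)\ge\tfrac14\big(G(0)-G(-1)\big)^2\ge1-C\sqrt\rho/R .
$$
Hence, by (11),
$$
R-C\sqrt\rho\le\rho_0+R_1u_1+C\rho R^{-1/4}. \tag{14}
$$

Add (14) and the inequalities (13). The terms $R_ru_r$ cancel, except for $R_Du_D\le N\sigma_D=\rho_D$. Also $\sum_{r\ge0}16^rR_r^{-1/8}\le CR^{-1/8}$. Therefore
$$
R\le\rho+C\sqrt\rho+C\rho R^{-1/8}.
$$
Either $\rho\ge R$, or this gives $\rho\ge R-CR^{7/8}$. The theorem follows from (5). □

The proof suggests that a good polynomial should contain a product with one factor on each of the scales $R,R^2,R^4,\dots,\sqrt N$. We now construct one.

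**4. Products of local averages.** Our factors compare observations on the two sides of a point, a familiar way of locating jumps [Müller (1992)]. We also reduce noise by a majority of three, as in von Neumann (1956).

THEOREM 3. *Suppose the errors are independent with means 0 and variances 1, and $\Delta\le\Delta_0$. For all even $n$ and all odd $D$, there is an estimator of degree at most $D$, depending only on $n$, $\Delta$ and $D$, whose risk at every $\theta^J$ is at most $R+CR^{3/4}$.*

PROOF. We construct an odd polynomial $F$ having degree at most one in each observation, and use the rotations of $\frac12\Delta F$. The risk then depends only on the first two moments of the errors, so it equals $\|F-s\|^2$, as in the normal case. Assume first that $R$ is large.

For $1\le j<\frac12m$, put
$$
U_j=(Y_j-Y_{-j})/\delta,\qquad V_j=(Y_j+Y_{-j})/\delta .
$$
Call $\lambda j\in(0,N)$ the *position* of these variables. Each has variance $1/\lambda$, and different positions involve disjoint sets of observations. With $t=\lambda|J+\frac12|$,
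$$
E_JU_j=1\{\lambda j>t\},\qquad E_JV_j=s(J)\,1\{\lambda j<t\}.
$$
Each value of $t$ occurs at most twice in $I$, so $\|q(t)\|^2\le\lambda+\int_0^\infty q^2$ for every nonincreasing $q$ with values in $[0,1]$.

An *average* has nonnegative weights with sum 1. Write $v$ for its variance, $q(t)$ for its weight on positions beyond $t$, and $b=\|q(t)\|^2$. An average of the $U_j$ has mean $q(t)$, and an average of the $V_j$ has mean $s(1-q(t))$. We use two kinds, for large $H$.

A *flat* average has equal weights on an interval of length $H$, and has $v\le2/H$. An *exponential* average of scale $H$ has weights proportional to $\exp(-\lambda j/H)$ on the positions in $(H^{3/4},H^{3/2}]$. If there are $L$ such positions, then $v=\lambda^{-1}\tanh(\lambda/2H)\coth(L\lambda/2H)$ and $q(t)\le\min\{1,\exp[-(t-H^{3/4}-\lambda)/H]\}$. Consequently
$$
v\le\frac{1+CH^{-1/4}}{2H},\qquad b\le(1+CH^{-1/4})\frac H2 . \tag{15}
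$$

*Gates.* A *gate* is a product $\Pi=A_1\cdots A_r$ of an even number of averages of the $U_j$, taken over disjoint sets of positions. Let $\Gamma=\prod(1+v_i)$. If $t$ is below all positions used, then $E_J(\Pi-1)^2=\Gamma-1$. Put $c_i=\|A_1\cdots A_i\|^2$. Independence and $E_JA_i^2=q_i(t)^2+v_i$ give
$$
c_0=N,\qquad c_i\le\Gamma b_i+v_ic_{i-1}. \tag{16}
$$

Write $N_i=N^{1/2^i}$. Let $\Pi_1$ be the product of the exponential averages of scales $N_1,\dots,N_{D-1}=R^2$; it is 1 if $D=1$. Their sets of positions are disjoint and lie in $(R^{3/2},N^{3/4}]$, and $\Gamma\le1+C/R^2$. By (15) and (16),
$$
c_i/N_i\le\tfrac12(1+\zeta)(1+c_{i-1}/N_{i-1}),\qquad\zeta=CR^{-1/2}.
$$
Thus $c_i/N_i\le(1+\zeta)/(1-\zeta)$ for every $i$, and
$$
\|\Pi_1\|^2\le(1+CR^{-1/2})R^2,\qquad E_J(\Pi_1-1)^2\le C/R^2\quad(t\le R^{3/2}). \tag{17}
$$

We also need gates of other widths, without exact constants. Suppose $d\ge2$ is even and $\max(R^2,N_d)\le H\le NR^{-1/2}$. There is a gate of degree at most $d$, using only positions beyond $H$, such that
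$$
\|\Pi\|^2\le CH,\qquad E_J(\Pi-1)^2\le C/H\quad(t\le H). \tag{18}
$$
To see this, let $r$ be the least positive even integer with $N_r\le H$, and put $L_i=\max(H,N_i)$ for $0\le i\le r$. Then $L_0=N$, $L_r=H$ and $L_i\le L_{i-1}\le L_i^2$. Moreover $L_{i-1}\ge2L_i$ for $1\le i\le r-2$, so $\sum_{l\ge i}L_l\le4L_i$ and $\sum_{i\ge1}1/L_i\le4/H$.

Let $A_r,\dots,A_1$ be flat averages on consecutive intervals of lengths $4L_r,\dots,4L_1$, starting at $H$. The interval for $A_i$ ends by $17L_i<N$. Hence $b_i\le CL_i$, $v_i\le1/(2L_i)$ and $\Gamma\le1+C/H$. Now (16) gives $c_i/L_i\le C+\frac12c_{i-1}/L_{i-1}$, which proves (18).

*The estimator.* Define
$$
h_k=R^{1+k/2}\quad(1\le k\le14),\qquad h_k=h_{k-1}^{3/2}\quad(k\ge15).
$$
Take $K=1$ if $D=1$, and $K=13$ if $D=3$. In both cases $h_K=NR^{-1/2}$. If $D\ge5$, let $K$ be the first index with $h_K\ge\sqrt N$. Then $K\ge15$ and $h_K\le N^{3/4}$.

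Let $\Phi_0$ be the exponential average of the $V_j$ of scale $R$. For $1\le k\le\min(K,13)$, let $\Phi_k$ be their flat average on $(0,h_k]$. For $14\le k\le K$, let
$$
\Phi_k=\tfrac12(Z_1+Z_2+Z_3-Z_1Z_2Z_3),
$$
where the $Z_i$ are their flat averages on the three thirds of $(0,h_k]$. When $t>h_k$, the variables $\xi_i=Z_i-s$ are independent with mean zero, and the linear terms cancel:
$$
\Phi_k-s=-\tfrac12\big[s(\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3)+\xi_1\xi_2\xi_3\big].
$$
Put $\tau_k=h_k^{-1}$ for $k\le13$ and $\tau_k=h_k^{-2}$ for $k\ge14$. We always have $E_J\Phi_k^2\le C$, and
$$
E_J(\Phi_k-s)^2\le C\tau_k\qquad(k\ge1,\ t>h_k). \tag{19}
$$

Put $H_1=R^2$, $H_k=h_k$ for $2\le k\le14$, and $H_k=h_{k-1}^{7/4}$ for $k\ge15$. For $2\le k\le K$, we have $h_k\le H_k\le NR^{-1/2}$; let $\Pi_k$ be a gate satisfying (18) with $H=H_k$. For $k\le13$ we may take $d=D-1$, since $H_k\ge R^2=N_{D-1}$. For $k\ge14$ we may take $d=D-3$, since $H_k\ge R^8=N_{D-3}$. Set
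$$
F=\Phi_K+\sum_{k=1}^K\Pi_k\Psi_k,\qquad\Psi_k=\Phi_{k-1}-\Phi_k .
$$
The factor $\Psi_k$ uses positions up to $h_k$, and $\Pi_k$ uses positions beyond $h_k$, so the two are independent. The polynomial $F$ is odd, has degree at most $D$, and has degree at most one in each observation.

*The risk.* Let $\chi_k=1\{t\le h_k\}$. Summation by parts gives
$$
\begin{aligned}
F-s={}&W+(1-\chi_K)(\Phi_K-s)+\sum_{k=1}^K\chi_k(\Pi_k-1)\Psi_k\\
&+\sum_{k=2}^K\big[(\chi_k-\chi_{k-1})(\Phi_{k-1}-s)+(1-\chi_k)\Pi_k\Psi_k\big],
\end{aligned}
$$
where $W=\chi_1(\Phi_0-s)+(1-\chi_1)\Pi_1\Psi_1$.

Let $b$ and $v$ refer to $\Phi_0$. For $t>h_1$, $\Psi_1$ has mean zero and variance at most $v+2/h_1$, because $\Phi_0$ and $\Phi_1$ have nonnegative covariance. The two parts of $W$ involve disjoint sets of $J$. By (15) and (17),
$$
\|W\|^2\le b+(h_1+\lambda)v+\|\Pi_1\|^2(v+2/h_1)\le R+CR^{3/4}.
$$

By (19), the term following $W$ has squared norm at most $CN\tau_K\le CR^{1/2}$. By (17)–(19), the $k$th terms of the two sums have squared norms at most $Ch_k/H_k$ and $CH_k\tau_{k-1}$, respectively. These are at most $CR^{1/2}$ for $k\le14$, and at most $Ch_{k-1}^{-1/4}$ for $k\ge15$. Since $\sum_{k\ge15}h_{k-1}^{-1/8}\le C$,
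$$
\|F-s\|\le(R+CR^{3/4})^{1/2}+CR^{1/4}.
$$
Squaring proves the theorem when $R$ exceeds some constant $R_*>1$.

Suppose $R\le R_*$. The zero estimator has risk $N$. This is at most $R$ if $N\le1$, and it also suffices, after increasing $C$, if $1<N\le R_*^2$. Otherwise let $d$ be the largest odd integer with $N_d>R_*$. Then $d<D$ and $N_d\le R_*^4$, so the estimator of degree $d$ has risk at most $C\le CR^{3/4}$. □

To first order, half of the risk is squared bias within about $R/\Delta^2$ observations of the jumps. The other half is noise from the shortest average that passes through the gate $\Pi_1$.

**5. The degree needed for bounded risk.**

THEOREM 4. (a) *For independent unit normal errors, $\Delta\le\Delta_0$, even $n$ and odd $D$, the bounds* (2) *hold.*

(b) *Fix $\Delta$ and a common error distribution with mean 0, variance 1 and $\kappa<\infty$. Estimators of order $D=D(n)\ge1$ can have bounded maximum risk as $n\to\infty$ if and only if $D\ge\log_2\log n-O(1)$. When this holds, polynomials of degree at most $D$ suffice.*

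PROOF. Part (a) combines Theorems 2 and 3 with (5). For (b), bounded risk forces $2^{-D}\log n$ to be bounded, by Theorem 1. Conversely, if $2^{-D}\log n$ is bounded, apply Theorem 3 with the largest odd integer not exceeding $D$. □

Part (a) also settles the problem of one change point on a line. As $J$ runs round the circle, the mean of $Y$ runs through all sequences of length $m$ with values $\pm\frac12\delta$ and at most one jump. Folding is an isometry on the subspace $\theta_{j+m}=-\theta_j$. Projecting an estimator onto that subspace, and averaging out the sums $X_j+X_{j+m}$, increases neither risk nor degree. For normal errors the two problems therefore have the same $M_D$. Since $\frac14m\delta^2=N$, formula (2) holds unchanged for a line of any length $n$, with known levels $\pm\frac12\Delta$ and at most one jump in either direction.

Knowledge of the jump size cannot be dropped from the upper bound. Suppose the errors are normal, and an estimator of degree $D$ has risk at most $M$ at every $a\theta^J$ with $|a|\le1$. Let $g(\theta)$ be its expectation and $T$ the derivative of $g$ at 0. The Hermite expansion at 0 gives $\operatorname{tr}T'T\le M$. Bernstein's inequality states that $|p'(0)|\le D\max_{|a|\le1}|p(a)|$ for polynomials of degree at most $D$. Applied to $g(a\theta^J)-a\theta^J$, it gives $|(T-\mathrm{Id})\theta^J|^2\le D^2M$. The linear estimator $TX$ thus has risk at most $2M$ at every $\theta^J/D$. By (1), $M$ is at least of order $\sqrt n$ for fixed $D$ and $\Delta$.
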